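# Measuring Sparse Mixed Epidemics on Bounded-Degree Networks from One Noisy Snapshot

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A virus, a rumor or a product usually spreads over several contact networks at once, and is also seeded from outside. We ask how many people each channel has reached. The data are one list of reported cases without time stamps. The spreading rates, the reporting probability and the level of false positives are all unknown.

We study susceptible-infected spread on a fixed number of known bounded-degree networks, each with linearly many edges of its own. We assume that the transmitting networks have a connected union, that rate times duration is of constant order, that $k=o(n)$ of the $n$ nodes are infected, and that false positives are scattered (random ones qualify).

We show that $\omega(k^{2/3})$ true reports suffice to estimate every rate and the reporting probability, even if the seeding intensity varies arbitrarily over nodes and times within a bounded ratio. For uniform seeding, they also give the true number of infections caused by each channel. On every such family of networks, $O(k^{2/3})$ reports do not suffice to estimate the reporting probability or the true size. For one network and uniform seeding, the threshold for finding the dominant component is $k^{1/2}$.

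**Keywords:** epidemic process, network inference, under-reporting, first passage percolation

## 1. INTRODUCTION

Once an outbreak has been noticed, the next questions are how large it really is and how much of it is due to each route. A health authority must divide its effort among households, workplaces and imported cases. A firm wants to know how many sales came from advertising and how many from word of mouth. Often the only evidence is a list of cases that omits most of the infected, includes some who are healthy, and says nothing about timing.

Milling, Caramanis, Mannor and Shakkottai [1] formalized this as a superposition of two processes. A broadcast infects nodes at random, and the infection then spreads over a contact network. Their test separates two extremes. In one, the contact rate times the duration tends to zero, and in the other it tends to infinity. The test is tuned to the two candidates. This leaves open the case where the channels are comparable and nothing is calibrated.

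The difficulty is that the unknowns imitate one another. Few neighboring reports may indicate weak contagion, poor reporting, or many false positives. Many neighboring reports may indicate a fast edge, an indirect route through another network, or a seed in just the right place.

Our main idea is to use a *distant witness*. Suppose two far-apart nodes were reached from the same seed. Then the infection traveled between them unusually fast, and arrived at each end just before the snapshot. Near either end we are therefore looking at a very young epidemic, whose age has a known distribution. It has had time for about one further transmission, so a third node measures the rate of a single edge. As a result, pairs and triples of reports are enough, however large the degree and however many networks overlap.

### 1.1 Related Work

The closest work is [1], together with its companion [2], which tests one network against another. Meirom et al. [3] detect epidemics under heavy noise by counting neighboring reports, and a square-root condition already appears in their analysis of adjacent pairs. Khim and Loh [4] give permutation tests for a censored snapshot of a mixed process. These papers choose between hypotheses. They do not recover the rates, the reporting probability and the true size.

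With richer data, Myers et al. [5] estimate external influence from infection times, and Hoffmann and Caramanis [6] learn graphs from many noisy cascades. Jarvis et al. [7] estimate the reporting probability from traced transmission links.

Klusowski and Wu [8] estimate the number of components of a chordal graph from a vertex sample. Their sampling probability is known, and their optimal exponent tends to one as the clique number grows. Our converse, like theirs, matches the frequencies of small configurations. For time-stamped Hawkes processes, Achab et al. [9] fit second- and third-order cumulants, taking identifiability as a hypothesis. Bonnet et al. [10] show that second-order information can be insufficient when spurious points are present. Here the proof of identifiability is the main step. We turn it into an estimator by a tournament of tests between convex sets, a device due to Le Cam and Birgé [11, 12].

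### 1.2 Main Contributions

The statistical results assume the model of Section 2. In brief, degrees are bounded, each network has linearly many edges of its own, and the transmitting networks have a connected union. Rate times duration is of constant order, $k=o(n)$, and false positives are scattered. Write $m$ for the expected number of true reports.

- **Three Points Suffice:** On a bounded-degree graph with infinite components, with edge rates and seeding intensity bounded above and below, the pair and triple intensities determine every edge rate. This holds even if each is known only up to a constant factor (Theorem 1).

- **Estimation with Unknown Noise:** If $m=\omega(k^{2/3})$, a polynomial-time algorithm estimates all rates and the reporting probability to any fixed accuracy. For a uniform broadcast it also estimates the number of infections due to each channel (Theorem 2).

- **A Converse on Every Network:** If $m=O(k^{2/3})$, an outbreak cannot be reliably told from one four times as large, even when the rates are known. Independent false positives achieve this when $k=o(n^{3/5})$ (Theorem 3).

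- **The Dominant Component:** For one network and a uniform broadcast, the share of infections due to the broadcast can be estimated when $m=\omega(k^{1/2})$, and in general not when $m=O(k^{1/2})$ (Theorems 4 and 5).

Our regime is the one in which the broadcast causes a non-vanishing share of the infections. We do not treat a single large cluster, or infection of a constant fraction of the nodes. The constants come from a compactness argument, and we make no claim about performance at moderate $n$.

## 2. MODEL AND ALGORITHM

Fix integers $d\ge2$ and $J\ge1$ and a number $b\ge1$. These constants are known and may be arbitrarily large. Everything else may vary with $n$. We write $o_P$ for convergence in probability, and $|\eta-\eta'|$ for the maximum norm.

**The Infection Process**

Let $G_1,\dots,G_J$ be known undirected graphs on a set $V$ of $n$ nodes, and let $G$ be their union. All nodes are healthy at time 0, and the snapshot is taken at time 1. Thus each rate below stands for a physical rate multiplied by the unknown duration.

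An infected node infects each healthy $G_j$-neighbor at rate $\eta_j$. In addition, the *broadcast* hits node $x$ at time $1-s$ at rate $g\,\varphi(x,s)$, and infects it if it is healthy. The *profile* $\varphi:V\times[0,1]\to[1/b,b]$ is an arbitrary unknown measurable function. The broadcast is *uniform* if $\varphi\equiv1$, which is the star graph of [1].

Let $S$ be the set infected at time 1, and let $k=E|S|$. Let $K_0$ count the nodes infected by the broadcast, and $K_j$ those infected over $G_j$. Throughout, $k\to\infty$ and $k=o(n)$, which forces $g\to0$.

**The Reporting Process**

Each node of $S$ reports independently with an unknown probability $q$. The true reports form a set $S_r$ of expected size $m=qk$. We observe a set $\bar S_r\supseteq S_r$, whose other members are called false positives.

For a constant $R\ge2$ and $j\in\{2,3\}$, let $\mathcal A_j$ consist of the $j$-sets of nodes whose pairwise distances in $G$ are at most $R$.

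*Definition 1.* The false positives are *scattered* if, for each fixed $R$ and $j\in\{2,3\}$, only $o_P(q^jk)$ sets of $\mathcal A_j$ are contained in $\bar S_r$ but not in $S_r$.

For example, suppose nodes report falsely, independently of everything else, with arbitrary unknown probabilities at most $p=fm/n$. The expected number of such sets is $O(np^j+\sum_{0<i<j}kq^{j-i}p^i)$. This is $o(q^jk)$ whenever $f=o(\sqrt{n/k})$, so almost all reports may be false. When $m\to\infty$, the same count covers the random false positives of [1]. An adversary may add a further $o(q^3k)$ reports anywhere.

### 2.1 Graphs

*Definition 2.* The networks are *admissible* if $G$ has maximum degree at most $d$ and each $G_j$ has at least $n/b$ edges that lie in no other network. The set $\Theta$ consists of all $\eta\in[0,b]^J$ for which the networks with $\eta_j\ge1/b$ have a connected union on $V$.

We assume admissible networks and $\eta\in\Theta$. Individual networks may be disconnected, and some rates may be zero. Some condition on overlap is needed, since identical networks cannot be told apart.

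### 2.2 Clusters

Let $\eta_{yz}$ be the sum of the rates of the networks containing the edge $yz$, and let $D=dJb$, which bounds $\sum_z\eta_{yz}$. Give the edges independent exponential passage times $\tau_e$ with rates $\eta_e$, and let $T(x,y)$ be the least passage time of a path from $x$ to $y$. When $T(x,y)$ is finite, the optimal path is almost surely unique. We call it the geodesic.

An epidemic started at $x$ and run for time $s$ infects the *cluster* $C=\{y:\alpha_y>0\}$, where $\alpha_y=s-T(x,y)$ is the *age* of $y$. Define a measure on triples $(x,s,\tau)$, and the intensity of a set $A$ of nodes, by
$$\mu=\sum_x\int_0^1\varphi(x,s)\,P(\cdot)\,ds,\qquad M(A)=M_{\eta,\varphi}(A)=\mu(A\subseteq C).$$
For $j\ge1$, let $L_j(\eta)$ be the expected number of nodes that this epidemic infects over $G_j$, summed over $x$ and integrated over $s\in[0,1]$. Put $L_0=n$.

The size of a cluster is dominated by a Yule process of rate $D$ at time 1. Hence $\int|C|^i\,d\mu=O(n)$ for each $i$. By the symmetry of $T$, also $M(\{y\})\le e^D\sup\varphi$. Every node lies in a connected triple whose edges have rates at least $1/b$. So there is a constant $C_0$, independent of $R$, with
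$$n/C_0\le\sum_{A\in\mathcal A_j}M(A)\le C_0n.\tag{1}$$
Epidemics with rates $\eta$ and $\eta'$ can be coupled to agree except with probability $O(|\eta-\eta'|)$. By Cauchy–Schwarz, uniformly in $R$,
$$\sum_{A\in\mathcal A_j}|M_{\eta,\varphi}(A)-M_{\eta',\varphi}(A)|+\sum_i|L_i(\eta)-L_i(\eta')|=O\big(n|\eta-\eta'|^{1/2}\big).\tag{2}$$

Now let each broadcast hit start its own independent epidemic. The resulting clusters form a Poisson process of intensity $g\mu$. Call a cluster *crowded* if another cluster comes within distance $R$ of it.

**LEMMA 1.** *The mixed infection can be coupled with these clusters so that each infected node is assigned to one cluster containing it. An uncrowded cluster is entirely infected, by its own transmissions, and its nodes are assigned to it. The crowded clusters have expected total size $O(g^2n)$.*

PROOF. Generate each cluster from its own Poisson clocks, one for each directed edge of each network. A node infected by a broadcast hit is assigned to the cluster of that hit. An infected node transmits according to the clocks of its cluster, and passes on its assignment. Each infected node uses one clock per outgoing edge and network, selected by the past, so this process is the mixed infection. The first two claims follow by induction over the infection times.

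Given a cluster $C$, the others still form the same Poisson process. They cover any given node with probability $O(g)$, so $C$ is crowded with probability $O(g|C|)$. The last claim follows from $\int|C|^2d\mu=O(n)$. □

In particular, $k$ is of order $gn$.

**LEMMA 2.** *Fix $R$ and $j\in\{2,3\}$. Suppose that $q^jk\to\infty$ and that the false positives are scattered. For any deterministic weights with $|\psi(A)|\le1$,*
$$\sum_{A\in\mathcal A_j}\psi(A)\mathbf 1\{A\subseteq\bar S_r\}=q^jg\Big(\sum_{A\in\mathcal A_j}\psi(A)M(A)+o_P(n)\Big).$$
*For a uniform broadcast, also $K_i=g(L_i(\eta)+o_P(n))$ for $0\le i\le J$.*

PROOF. By Definition 1 we may replace $\bar S_r$ by $S_r$. Each set in $\mathcal A_j$ meets $O(1)$ others. Given $S$, the sum therefore has variance $O(q^j|S|)$, and its mean is $q^j\sum_A\psi(A)\mathbf 1\{A\subseteq S\}$.

By Lemma 1, the last sum differs from $\sum_C\sum_A\psi(A)\mathbf 1\{A\subseteq C\}$ by $O(g^2n)$ in mean. This Poisson sum has mean $g\sum_A\psi(A)M(A)$ and variance $O(gn)$. The same comparison with a Poisson sum gives the claim about $K_i$. □

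### 2.3 Algorithm

The *Triple Count Algorithm* compares the observed pairs and triples with their possible intensities. A *candidate* is a point $\theta=(\eta,\kappa_2,\kappa_3)$ of $\Theta\times[1/C_0,C_0]^2$. It predicts the set of vectors
$$\mathcal K(\theta)=\Big\{\big(\kappa_{|A|}M_{\eta,\varphi}(A)\big)_{A\in\mathcal A_2\cup\mathcal A_3}:\ \varphi\text{ a profile}\Big\}.$$
This set is convex, because $M$ is linear in $\varphi$. Put
$$\Delta(\theta,\theta')=\max\big(|\eta-\eta'|,\ |\kappa_3/\kappa_2-\kappa_3'/\kappa_2'|\big).$$
The parameters of the algorithm are a tolerance $\zeta$, the range $R$, and a finite net of candidates. Section 4 shows how to choose them, and how to compute a separating hyperplane for any two candidates with $\Delta\ge\zeta$.

**Algorithm 1** Triple Count Algorithm

*Input:* the networks and the reporting set $\bar S_r$.

1. For $j=2,3$, let $N_j$ count the sets of $\mathcal A_j$ contained in $\bar S_r$. For $A\in\mathcal A_j$, set $Y(A)=(n/N_j)\mathbf 1\{A\subseteq\bar S_r\}$.
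2. For each two net points with $\Delta\ge\zeta$, eliminate the one whose side of their hyperplane does not contain $Y$.
3. Choose any surviving net point $\hat\theta=(\hat\eta,\hat\kappa_2,\hat\kappa_3)$.
4. Return $\hat\eta$ and
$$\hat q=\frac{\hat\kappa_3N_3}{\hat\kappa_2N_2},\qquad \hat K_i=\frac{N_2\,L_i(\hat\eta)}{\hat q^{\,2}\sum_{A\in\mathcal A_2}M_{\hat\eta,1}(A)}.$$

If some $N_j$ is zero or no point survives, the output is arbitrary.

## 3. DISTANT WITNESSES

We first work on an infinite graph, where every edge may have its own rate. A *regular system* on a countable set consists of symmetric rates $\eta_{yz}\ge0$ and a profile $\varphi$ with the following properties. The graph of positive rates has bounded degree, and all its components are infinite. The positive rates and the values of $\varphi$ lie in $[1/B,B]$ for some $B$.

In this section, distances and neighbors refer to that graph, and $D$ bounds the total rate at a node. We define $\mu$ and $M$ as before. For a node $w$, the witness, let $\mu_w$ be $\mu$ restricted to $\{\alpha_w>0\}$.

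The first lemma says that a node at distance $r$ from the witness, if infected, has an approximately exponential age of mean $2/r$. The limiting law does not depend on the graph, the rates or the profile.

**LEMMA 3.** *Let $w$ and $y$ be at distance $r\to\infty$. Uniformly in such pairs:*

*(i) $\log M(w,y)=-r\log r+O(r)$.*

*(ii) $\mu_w(\alpha_y>2t/r)=(e^{-t}+o(1))M(w,y)$ for each fixed $t\ge0$. Moreover, $\mu_w(\alpha_y>h)=O(e^{-rh/2})M(w,y)$ uniformly in $h\ge0$.*

*(iii) The event that the geodesic from the source $x$ to $w$ visits $y$ has $\mu_w$-measure $O(r2^{-r})M(w,y)$.*

PROOF. For a walk $\sigma$ with $\ell$ edges, let $\pi(\sigma)$ be the product of its rates, and put
$$W(\sigma)=\pi(\sigma)\,2^\ell/(\ell+1)!.$$
Let $\Omega$ be the sum of $W(\sigma)$ over all walks from $w$ to $y$. The walks of length $\ell$ from a given node have $\sum\pi\le D^\ell$. Hence
$$\frac{(2/B)^r}{(r+1)!}\le\Omega\le\sum_{\ell\ge r}\frac{(2D)^\ell}{(\ell+1)!}.\tag{3}$$
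An exponential density is at most its rate. So a self-avoiding path of $\ell$ edges has passage time below $z$ with probability at most $\pi z^\ell/\ell!$.

*Step 1: Typical walks.* A *$(j,i)$-detour* is a segment of $j$ edges whose ends are at distance $i<j$. Call a walk *good* if

- $\ell\le r+r/\sqrt{\log r}$,
- it has no $(j,i)$-detour with $j-i\ge\max(2,i)$, and
- it has at most $\sqrt r$ detours of type $(2,1)$.

A good walk is self-avoiding, by the case $i=0$. We claim that the other walks have total weight $o(\Omega)$.

By (3), the walks that are too long have relative weight at most $(DB)^r\sum_{p>r/\sqrt{\log r}}(2D/r)^p=o(1)$.

Next, replace a $(j,i)$-detour $\rho$ of $\sigma$ by a fixed shortest path between its ends. This gives a walk $\sigma'$ of length $\ell'\ge r$, and
$$W(\sigma)\le W(\sigma')\,\pi(\rho)\,B^i\,\big(2/(\ell'+1)\big)^{j-i}.$$
We can recover $\sigma$ and its marked detour from $\sigma'$, one of $\ell'+1$ positions, and $\rho$. Therefore
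$$\sum_\sigma W(\sigma)\,\#\{(j,i)\text{-detours of }\sigma\}\le(2DB)^j\,r^{1-(j-i)}\,\Omega.$$
The forbidden types have $j\le2(j-i)$ and $j-i\ge2$, so together they contribute $O(\Omega/r)$. Type $(2,1)$ contributes $O(\Omega)$, and Markov's inequality completes the claim.

*Step 2: An upper bound.* Ages are at most 1, so let $0\le h\le1$. Suppose that $\alpha_w>0$ and $\alpha_y>h$. The geodesics from $x$ to $w$ and to $y$ share a stem of $j\ge0$ edges. They then split and form a self-avoiding path $\sigma$ from $w$ to $y$.

Let $z\ge h$ be the age of the splitting node, and let $\sigma$ have $\ell_1$ and $\ell_2$ edges on its two sides. The admissible passage times on $\sigma$ have volume $z^{\ell_1}(z-h)^{\ell_2}/(\ell_1!\,\ell_2!)$. Summing over the splitting node gives $(2z-h)^\ell/\ell!$. The passage times of the stem have volume $(1-z)^j/j!$. So the contribution of $\sigma$ and $j$ is at most
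$$B\pi(\sigma)D^j\int_{h/2}^1\frac{(2z-h)^\ell(1-z)^j}{\ell!\,j!}\,dz\le B\,W(\sigma)\,(D/r)^j\,e^{-rh/2}.\tag{4}$$
Thus $\mu_w(\alpha_y>h)=O(e^{-rh/2}\Omega)$. Also, the terms with $j\ge1$ or with $\sigma$ not good contribute $o(\Omega)$.

In the remaining terms, $x$ lies on a good path $\sigma$. Call $(x,s)$ *central* if $s\ge1-r^{-1/2}$ and $|\ell_1-\ell/2|\le r^{2/3}$. The volume is at most
$$\frac{s^\ell}{\ell_1!\,\ell_2!}=\frac{(2s)^\ell}{\ell!}\binom{\ell}{\ell_1}2^{-\ell}.$$
Hence the non-central pairs also contribute $o(\Omega)$.

*Step 3: The main terms.* Fix $h=2t/r$, a good $\sigma$, and a central $(x,s)$. Let $F$ be the event that the two sides of $\sigma$ have passage times below $s$ and $s-h$. Then
$$P(F)=\pi(\sigma)\frac{s^{\ell_1}(s-h)^{\ell_2}}{\ell_1!\,\ell_2!}\ \hat E\exp\Big(-\sum_{e\in\sigma}\eta_e\tau_e\Big),$$
where $\hat E$ refers to the uniform law on the product of the two simplices.

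Under that law the $\tau_e$ are uniform spacings. They have mean $(2+o(1))/r$, variance $O(r^{-2})$, and nonpositive covariances. So the bounded variable $\sum\eta_e\tau_e$ equals $H(\sigma)+o_P(1)$, where $H(\sigma)=(2/r)\sum_{e\in\sigma}\eta_e=O(1)$. Since $(1-h/s)^{\ell_2}\to e^{-t}$,
$$P(F)=(e^{-t}+o(1))\,\pi(\sigma)\,e^{-H(\sigma)}\frac{s^\ell}{\ell_1!\,\ell_2!}.\tag{5}$$
All the spacings are at most $\xi=(\log r)^2/r$ with probability $1-o(1)$. The same holds under $P(\cdot\mid F)$, whose density with respect to the uniform law is bounded.

Condition on such passage times on $\sigma$. A *shortcut* is a path that uses no edge of $\sigma$, joins two of its nodes, and is no slower than the segment between them. Since $\sigma$ is good, there are at most $\sqrt r$ possible shortcuts of one edge, and a shortcut of $i$ edges spans at most $2i$ edges of $\sigma$. So a shortcut exists with probability at most
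$$2B\xi\sqrt r+(\ell+1)\sum_{i\ge2}\frac{(2iD\xi)^i}{i!}=O(\xi\sqrt r+r\xi^2)=o(1).$$
Without a shortcut, the two sides of $\sigma$ are the geodesics from $x$. For fixed $(x,s)$, these events are disjoint for different $\sigma$.

Summing (5) therefore gives matching upper and lower bounds:
$$\mu_w(\alpha_y>2t/r)=e^{-t}\,\tilde\Omega+o(\Omega).$$
Here $\tilde\Omega$ is $\varphi(x,s)\pi(\sigma)e^{-H(\sigma)}s^\ell/(\ell_1!\ell_2!)$, summed and integrated over good $\sigma$ and central $(x,s)$. It does not depend on $t$, and it lies between two positive multiples of $\Omega$. Taking $t=0$ gives $M(w,y)\sim\tilde\Omega$. With (3) and (4), this proves (i) and (ii).

For (iii), split the geodesic at $y$. The event has measure at most
$$B\sum_j\frac{D^j}{j!}\sum_\sigma\frac{\pi(\sigma)}{\ell!}\le Be^D(r+1)2^{-r}\Omega.\qquad\square$$

We next translate the age law into relations between observable quantities.

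**LEMMA 4.** *Fix distinct nodes $u,v$ in one component, and let $w$ tend to infinity in that component. Put $r=\mathrm{dist}(w,u)$, $\epsilon=2/r$, $a_y=M(w,y)$ and $a=\max(a_u,a_v)$. Then*
$$a_v=(1+o(1))\,\epsilon\sum_z\eta_{zv}a_z,\tag{6}$$
$$M(w,u,v)=\epsilon\,\eta_{uv}(a_u+a_v)+2\epsilon^2\sum_z\eta_{zu}\eta_{zv}a_z+o(\epsilon a).\tag{7}$$

PROOF. Let $U$ consist of $u$, $v$ and their neighbors. Harris' inequality [13] states that decreasing events of independent variables are positively correlated. We apply it for each $(x,s)$. For neighbors $y,z\in U$, Lemma 3(ii) then gives a constant $c>0$ with
$$a_y\ge\mu_w(\alpha_z>\epsilon,\ \tau_{yz}<\epsilon)\ge c\,\epsilon\,a_z.\tag{8}$$
So the $a_y$ with $y\in U$ agree up to polynomial factors in $r$.

Let $\nu$ be $\mu$ restricted to the event that some path from $x$ to $w$ avoids $U$ and has passage time below $s$. This event does not involve the edges touching $U$. By Lemma 3(iii), the measure $\mu_w-\nu$ is exponentially small compared with every $a_y$, $y\in U$. We may therefore use $\nu$ in place of $\mu_w$. By Lemma 3(ii) and dominated convergence,
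$$\int(\alpha_y)_+^i\,d\nu=(i!+o(1))\,\epsilon^ia_y\qquad(y\in U,\ i=1,2,3).\tag{9}$$

Write $\wedge$ and $\vee$ for minimum and maximum. For $y\in U$, $y'\ne y$ and $h\ge0$, we claim that
$$\nu(\alpha_{y'}>\alpha_y>h)=\sum_z\eta_{zy}\int\big((\alpha_z\wedge\alpha_{y'})-(\alpha_y\vee h)\big)_+\,d\nu,\tag{10}$$
and that the same holds with $\alpha_{y'}$ replaced by $+\infty$.

To see this, fix $z$, and condition on $x$, $s$ and all passage times except $\tau=\tau_{zy}$. Write $\alpha^-$ for the ages when this edge is deleted. If the deletion cuts $z$ off from $x$, then $z$ contributes nothing to either side. Otherwise put
$$l=(\alpha_z^--\alpha_{y'}^-)_+,\qquad l'=\alpha_z^--(\alpha_y^-\vee h).$$
The event on the left occurs with $y$ infected by $z$ exactly when $l<\tau<l'$. The integrand equals $((\tau\wedge l')-l)_+$. The probability of the former is $\eta_{zy}$ times the mean of the latter, which proves (10).

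Take $y=v$, $h=0$ and $\alpha_{y'}=\infty$. The integrand differs from $(\alpha_z)_+$ by at most $(\alpha_v)_+$. So (9) gives (6).

The right side of (10) is at most $D\int(\alpha_{y'}-h)_+d\nu$. Use this for both orders of two distinct nodes $y,z\in U$, and integrate over $h$. We get
$$\int(\alpha_y\wedge\alpha_z)_+^i\,d\nu=O\big(\epsilon^{i+1}(a_y+a_z)\big)\qquad(i=1,2).\tag{11}$$

Now apply (10) with $y=v$, $y'=u$ and $h=0$. Dropping the term $\alpha_v\vee0$ changes the integrand by at most $(\alpha_u\wedge\alpha_v)_+$. By (9) and (11),
$$\nu(\alpha_u>\alpha_v>0)=\epsilon\,\eta_{uv}a_u+\sum_{z\ne u}\eta_{zv}I_z+o(\epsilon a),\qquad I_z=\int(\alpha_z\wedge\alpha_u)_+\,d\nu.$$
For a neighbor $z\ne u$ of $v$, write
$$I_z=\int_0^\infty\nu(\alpha_u>\alpha_z>h)\,dh+\int_0^\infty\nu(\alpha_z>\alpha_u>h)\,dh.$$
The first term is at most $D\int(\alpha_u)_+^2\,d\nu=O(\epsilon^2a)$. By (10), the second equals
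$$\frac12\sum_y\eta_{yu}\int\Big[(\alpha_y\wedge\alpha_z)_+^2-(\alpha_y\wedge\alpha_z\wedge\alpha_u)_+^2\Big]d\nu.$$
The subtracted terms are $O(\epsilon^2a)$. By (8), $a_y$ and $a_z$ are $O(a/\epsilon)$, so (11) makes the terms with $y\ne z$ equal to $O(\epsilon^2a)$ as well. The term $y=z$ is given by (9). Hence $I_z=\epsilon^2\eta_{zu}a_z+o(\epsilon a)$.

Adding the corresponding formula with $u$ and $v$ exchanged gives (7). □

**THEOREM 1. [Three Points Suffice]** *Let $(\eta,\varphi)$ and $(\eta',\varphi')$ be regular systems on the same nodes. Suppose that $M'(A)=\chi_{|A|}M(A)$ for all pairs and triples $A$, with constants $\chi_2,\chi_3>0$. Then $\eta'=\eta$ and $\chi_2=\chi_3$. If $\eta'$ is a scalar multiple of $\eta$, the hypothesis on pairs alone gives $\eta'=\eta$.*

PROOF. Two nodes share a component exactly when their pair intensity is positive. So the two systems have the same components, and it suffices to show $\eta'_{uv}=\eta_{uv}$ for distinct $u,v$ in one component.

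Let $w$ tend to infinity in that component. Let $r$ and $r'$ be its distances from $u$ in the two systems. Lemma 3(i) gives $r'/r\to1$. Thus (6) and (7) hold in both systems with the same $\epsilon=2/r$, for any fixed nodes of the component. Since $a'_y=\chi_2a_y$, equation (6) already proves the last assertion.

Consider $u$, $v$ and their neighbors in either system. Pass to a subsequence of witnesses along which every ratio $a_y/a_z$ of these nodes converges in $[0,\infty]$. Write $z\succ y$ if $a_y/a_z\to0$.

First let $z\succ y$, and apply (7) to this pair. By (6), its second term is $O(\epsilon a_y)$. Hence $M(w,z,y)/(\epsilon a_z)\to\eta_{zy}$. The same holds in the other system, so
$$\eta'_{zy}=(\chi_3/\chi_2)\,\eta_{zy}\qquad\text{whenever }z\succ y.\tag{12}$$

In (6), the nodes $z$ that do not satisfy $z\succ v$ contribute only $O(\epsilon a_v)$. So $a_v$ is asymptotic both to $\epsilon\sum_{z\succ v}\eta_{zv}a_z$ and to $\epsilon\sum_{z\succ v}\eta'_{zv}a_z$. By (12), $\chi_2=\chi_3$.

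If $u\succ v$ or $v\succ u$, then (12) finishes the proof. Otherwise $a_u$ and $a_v$ are both of order $a$. In the sum in (7), only nodes with $z\succ u$ and $z\succ v$ contribute more than $O(\epsilon^2a)$. By (12), their rates to $u$ and $v$ agree in the two systems. Subtracting the two versions of (7), after dividing the second by $\chi_2$, leaves
$$\epsilon(\eta_{uv}-\eta'_{uv})(a_u+a_v)=o(\epsilon a).$$
Hence $\eta_{uv}=\eta'_{uv}$. □

## 4. UNKNOWN NOISE

We return to finite networks. The first step is to show that candidates which are far apart make predictions which are far apart, whatever the profiles.

**LEMMA 5.** *For each $\zeta>0$ there are $R$, $c>0$ and $n_0$, depending only on $\zeta,d,J,b$, with the following property. For admissible networks with $n\ge n_0$, if $\Delta(\theta,\theta')\ge\zeta$, then $\mathcal K(\theta)$ and $\mathcal K(\theta')$ are at $\ell^1$-distance at least $cn$.*

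PROOF. Suppose not. Then for every $i\ge2$ there is an example with $n\ge i$, $R=i$ and $\Delta(\theta,\theta')\ge\zeta$, and with profiles such that
$$\sum_{A\in\mathcal A_2\cup\mathcal A_3}\big|\kappa_{|A|}M_{\eta,\varphi}(A)-\kappa'_{|A|}M_{\eta',\varphi'}(A)\big|\le\frac{n}{i\,d^{\,i+1}}.$$
Let $e(o)$ be the part of this sum over sets inside the ball of radius $i$ about a node $o$. Each set lies in at most $d^{i+1}$ such balls, so $\sum_oe(o)\le n/i$.

Choose $j$ to maximize $|\eta_j-\eta'_j|$. At least $n/(bd)$ nodes touch an edge that lies only in $G_j$. One of them, $o$, has $e(o)\le bd/i$.

Root each example at $o$ and label its edges by the networks containing them. There are finitely many labeled balls of each radius. By a diagonal argument, pass to a subsequence along which

- the ball of each fixed radius stabilizes;
- $j$ is constant, as are the sets of networks with $\eta_l\ge1/b$ and with $\eta'_l\ge1/b$;
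- $\theta$ and $\theta'$ converge; and
- $\varphi(x,\cdot)$ and $\varphi'(x,\cdot)$ converge weak-* in $L^\infty[0,1]$, for each node $x$ of the limit graph.

Both limits are regular systems. Indeed, their positive rates take finitely many values. Their components are infinite because, in the finite examples, the edges of rate at least $1/b$ connect all $n\to\infty$ nodes.

The intensities converge too. Paths of more than $\ell$ edges contribute at most $|A|\,b\sum_{p>\ell}D^p/p!$ to $M(A)$. The remainder is a finite sum of integrals of $\varphi(x,s)$ against probabilities that converge uniformly in $s$.

In the limit, therefore, $\kappa_{|A|}M(A)=\kappa'_{|A|}M'(A)$ for all pairs and triples. Theorem 1 gives $\kappa_3/\kappa_2=\kappa'_3/\kappa'_2$ and equal rates on every edge. The edge at $o$ gives $\eta_j=\eta'_j$, and the choice of $j$ then gives $\eta=\eta'$. This contradicts $\Delta\ge\zeta$. □

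**THEOREM 2. [Estimation]** *Fix $d,J,b$ and $\delta>0$. The Triple Count Algorithm can be set up, from these constants and the networks alone, to run in time polynomial in $n$ with the following guarantee. Suppose the networks are admissible, $\eta\in\Theta$, $k=o(n)$, the false positives are scattered, and $m=\omega(k^{2/3})$. Then, with probability tending to 1:*

*(i) for any profile, $|\hat\eta-\eta|\le\delta$ and $|\hat q/q-1|\le\delta$;*

*(ii) for a uniform broadcast, $|\hat K_i-K_i|\le\delta k$ for $0\le i\le J$.*

PROOF. Let $\zeta$ be small, and take $R$ and $c$ from Lemma 5. By (1) and (2), there is a net of bounded size with the following property. Every candidate $\theta$ has a net point $\theta^\circ$ with $\Delta(\theta,\theta^\circ)<\zeta$, and each vector of $\mathcal K(\theta)$ is within $\ell^1$-distance $cn/10$ of $\mathcal K(\theta^\circ)$.

*The hyperplanes.* Confine each epidemic to a ball of large constant radius about its source, and round its duration $s$ to a fine constant grid. This changes every predicted vector by at most $cn/10$ in $\ell^1$. The resulting probabilities come from Markov chains of bounded size. Each approximate set is a linear image of a box of dimension $O(n)$.

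For net points with $\Delta\ge\zeta$, the approximate sets are at distance at least $8cn/10$. By duality, a linear program finds $\psi$ with $\|\psi\|_\infty\le1$ that separates them by this amount. Place the hyperplane midway. The values of $\langle\psi,\cdot\rangle$ on the two exact sets then lie on opposite sides of the threshold, with margin at least $3cn/10$.

*The tournament.* Put $\kappa_j^*=n/\sum_{A\in\mathcal A_j}M(A)$ and $\theta^*=(\eta,\kappa_2^*,\kappa_3^*)$. This is a candidate, by (1). Let $X\in\mathcal K(\theta^*)$ be the vector given by the true profile.

The hypothesis on $m$ says that $q^3k\to\infty$, so Lemma 2 applies for $j=2$ and $j=3$. It gives
$$N_j=(1+o_P(1))\,q^jgn/\kappa_j^*,\qquad \langle\psi,Y\rangle=\langle\psi,X\rangle+o_P(n)$$
for each of the boundedly many $\psi$. With probability tending to 1, the net point $\theta^\circ$ associated with $\theta^*$ therefore wins all its comparisons. It survives, and it eliminates every net point at $\Delta$-distance at least $\zeta$ from it. Hence $\Delta(\hat\theta,\theta^*)<2\zeta$.

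*The estimates.* It follows that $|\hat\eta-\eta|<2\zeta$, and that
$$\frac{\hat q}{q}=(1+o_P(1))\frac{\hat\kappa_3/\hat\kappa_2}{\kappa_3^*/\kappa_2^*}=1+O(\zeta)+o_P(1).$$
For a uniform broadcast, (1) and (2) now give $\hat K_i=g\big(L_i(\eta)+O(\sqrt\zeta\,n)+o_P(n)\big)$. The constants in these $O$-terms do not depend on $R$. Since $k$ is of order $gn$, Lemma 2 gives both claims once $\zeta$ is small enough. □

The algorithm needs a growing number of reported triples, and so does any other method. Quadrupling the broadcast and halving the reporting probability leaves the pairs essentially unchanged. False positives can then hide the difference in isolated reports.

**THEOREM 3. [Converse]** *Take any admissible networks, any $\eta\in\Theta$, and a uniform broadcast. Suppose $(g,q)$ gives $k=o(n)$ and $m=O(k^{2/3})$. The models $(g,q)$ and $(4g,q/2)$ can be given scattered false positives, of expected number $O(m)$, and coupled so that their reporting sets coincide with probability bounded away from 0. This probability tends to 1 if $m=o(k^{2/3})$.*

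*If $mk=o(n)$, and in particular if $k=o(n^{3/5})$, the false positives can be taken independent of each other and of the epidemic.*

PROOF. In each model, let every cluster of Lemma 1 mark each of its nodes independently, with that model's reporting probability. An infected node is a true report if its assigned cluster marks it. This gives $S_r$ the correct law. Declare all other marked nodes to be false positives.

The nonempty marked sets form a Poisson process. In the first model its intensity is
$$\lambda(A)=g\,q^{|A|}\int\mathbf 1\{A\subseteq C\}(1-q)^{|C|-|A|}\,d\mu.$$
Let $\lambda'$ be the intensity in the second. On singletons both are at most $2e^Dgq$. In each model, add independent Poisson false positives at every node, so that the singleton intensity becomes exactly $2e^Dgq$.

For pairs the prefactors agree, since $gq^2=4g(q/2)^2$, and the integrands differ by at most $q|C|$. A cluster has three or more marks with probability at most $q^3|C|^3$. Hence
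$$\sum_A|\lambda(A)-\lambda'(A)|=O\Big(gq^3\int|C|^3\,d\mu\Big)=O(q^3k).\tag{13}$$
Let the two processes share their common intensity $\lambda\wedge\lambda'$. They then coincide with probability at least $\exp(-O(q^3k))$, and $q^3k=m^3/k^2$.

The expected number of false positives is $O(qgn)=O(m)$. To see that they are scattered, regard the added singletons as the marked members of a Poisson family of one-node clusters, of intensity $O(g)$ per node. The bound on crowded clusters in Lemma 1 still holds. A set of $\mathcal A_j$ contained in $\bar S_r$ but not in $S_r$ must meet a crowded cluster.

Let $Z_y$ count the clusters containing $y$. It is Poisson with mean $O(g)$. Given the clusters, all of $A$ reports with probability at most $q^j\prod_{y\in A}Z_y$. By Cauchy–Schwarz, the expected number of offending sets is at most
$$q^j\Big(\sum_{A\in\mathcal A_j}E\prod_{y\in A}Z_y^2\Big)^{1/2}\Big(\sum_{A\in\mathcal A_j}P(A\text{ meets a crowded cluster})\Big)^{1/2}.$$
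The first sum is $O(gn)$ by Hölder's inequality, and the second is $O(g^2n)$. The total is $O(q^jg^{3/2}n)=o(q^jk)$.

Finally, crowded clusters carry $O(qg^2n)=O(mk/n)$ marks in expectation. If this tends to 0, we may keep only the added singletons as false positives, which changes each law by $o(1)$. □

The two outbreaks have sizes $(1+o_P(1))k$ and $(4+o_P(1))k$. So with $O(k^{2/3})$ reports, no algorithm can reliably estimate the size within a fixed factor smaller than 2.

The construction also explains two of our assumptions. First, for any $q$, an adversary can add Poisson sets to raise both intensities to $\lambda\vee\lambda'$. This uses $O(q^3k)$ further reports in expectation and makes the models identical. Thus the tolerance of $o(q^3k)$ adversarial reports cannot be improved. Second, if the only transmitting network is a perfect matching, then clusters have at most two nodes and the left side of (13) vanishes. So connectivity cannot simply be dropped.

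## 5. THE DOMINANT COMPONENT

We close with the question of [1]: one contact network competes with a broadcast, and we want to know which is stronger. This does not require the reporting probability, and fewer reports are enough.

**THEOREM 4. [One Network]** *Let $J=1$, so that $G$ is connected with degree at most $d$ and $\eta\in[1/b,b]$. Fix $\delta>0$. Suppose that $k=o(n)$, the false positives are scattered, and $m=\omega(k^{1/2})$. Then a polynomial-time algorithm estimates $\eta$ within $\delta$, for any profile, with probability tending to 1. For a uniform broadcast it also estimates the share $K_0/|S|$ within $\delta$.*

PROOF. Run the algorithm on pairs only, with candidates $(\eta,\kappa_2)$ and $\Delta=|\eta-\eta'|$. In the proof of Lemma 5, the two limiting systems have proportional rates. So the last assertion of Theorem 1 applies, and the lemma holds for pairs alone.

Since $q^2k\to\infty$, Lemma 2 applies with $j=2$. The tournament argument gives $|\hat\eta-\eta|<2\zeta$. For a uniform broadcast, $K_0/|S|=n/(n+L_1(\eta))+o_P(1)$. By (2), substituting $\hat\eta$ changes this by $O(\sqrt\zeta)$. □

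**THEOREM 5. [Converse for Shares]** *Take any admissible networks, any $\eta,\eta'\in\Theta$, and a uniform broadcast with common $g$ and $q$. Suppose that $k=o(n)$ and $m=O(k^{1/2})$. The two models can be given scattered false positives, of expected number $O(m)$, and coupled so that their reporting sets coincide with probability bounded away from 0. This probability tends to 1 if $m=o(k^{1/2})$.*

PROOF. Use the construction of Theorem 3, and equalize the singleton intensities as before. In each model, the marked sets with at least two nodes have total intensity $O(gq^2\int|C|^2d\mu)=O(q^2k)$. So the reporting sets coincide with probability at least $\exp(-O(m^2/k))$. □

For one connected network, a cluster gains nodes at rate at least $\eta$ until it fills the graph. Together with the Yule bound, this gives $\eta/2-o(1)\le L_1(\eta)/n\le e^{d\eta}-1$. For $b$ large, Theorem 5 therefore applies to two outbreaks in which the broadcast causes more than 99% and less than 1% of the infections. So $k^{1/2}$ is the threshold even for naming the dominant component.

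With several networks, Theorems 2 and 5 place the threshold for the shares between $k^{1/2}$ and $k^{2/3}$. We do not know whether pairs always suffice in that case.
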